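# Recovering a distribution from its Tukey depth process, with an application to cube root asymptotics

Claude

*Autonomous unpublished manuscript*

The Tukey depth does not determine a probability distribution. We show that its sampling fluctuations do, for every density on $\mathbb R^d$, $d\ge2$, that is square integrable relative to the Cauchy law and locally bounded away from zero on an open set of full probability. Among all distributions giving no mass to hyperplanes, such a distribution is determined by the limit law of its empirical depth process; the depth and the limiting covariance suffice. No symmetry and no smoothness of the density or of the contours is needed, and the integrability exponent 2 cannot be lowered. For $d\ge3$, the same hypotheses imply that the minimal half-space at a random observation has an absolutely continuous law. As an application, again for $d\ge3$, the second-order term of the empirical depth is identified at almost every observation point.

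*Keywords:* characterization problem; cube root asymptotics; empirical process; hemispherical transform; minimal half-space; Tukey depth

## 1. Introduction

Let $F$ be a Borel probability measure on $\mathbb R^d$, where $d\ge2$. Tukey (1975) measures the centrality of a point $x$ by
$$D_F(x):=\inf\{FH: H\text{ is a closed half-space containing }x\}.$$
Write $\hat F_n$ for the empirical distribution of $n$ independent observations from $F$, and $D_n$ for its depth. Massé (2004) described the limit of the depth process
$$L_n(x):=n^{1/2}[D_n(x)-D_F(x)].$$
This limit involves only the *minimal* half-spaces, those attaining the above infimum at some boundary point. We ask how much of $F$ it retains.

For the function $D_F$, the corresponding question is known as the characterization problem. The depth determines finitely supported distributions (Struyf and Rousseeuw 1999; Koshevoy 2002) and distributions with smooth contours (Kong and Zuo 2010); see Nagy *et al.* (2019) for an extension in terms of floating bodies. Smooth contours are a strong requirement, which already fails for the uniform distribution on a triangle. Nagy (2021) showed that in general the depth does not determine $F$, and Laketa and Nagy (2022) studied what can still be reconstructed. The difficulty is that whole open sets of half-spaces may be minimal nowhere.

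Those half-spaces are absent from the limit of $L_n$ as well. Nevertheless, we prove that this limit determines $F$ under a square integrability condition and a local positivity condition. Both conditions hold, for instance, for every compactly supported continuous density and every finite mixture of log-concave densities. Under the same conditions the depth alone does not suffice. With any integrability exponent below 2, even the limit process does not suffice.

The idea is as follows. The limiting covariance gives the probability of the wedge between two minimal half-spaces. If a minimal half-space $H$ can be approached by others from all directions, thin wedges give the integral of $|\ell|$ against the density on $\partial H$, for every affine function $\ell$. These integrals determine the density on $\partial H$. The main task is therefore to show that there are enough minimal half-spaces, without assuming any smoothness.

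For $d\ge3$ we prove that the minimal half-space at a random observation has an absolutely continuous law. The argument is in the spirit of the Aleksandrov–Bakelman–Pucci estimate for contact sets. The derivatives it needs come from the smoothing effect of integration over half-spaces, an effect that Falconer (1980) used for Besicovitch sets. For $d=2$ we combine a strict convexity property with an identity of Varchenko and Gel'fand (1987).

The result for $d\ge3$ has a second use. Cube root limits for empirical minimal directions go back to Nolan (1992), following Kim and Pollard (1990), and are usually derived from assumed differentiability and non-degeneracy. We show that under our two conditions these properties hold automatically at almost every point.

Section 2 states the characterization theorems, and Section 3 the absolute continuity theorem and its application. Section 4 gives two basic properties and two examples. The remaining proofs are in Section 5.

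## 2. Characterization theorems for the depth process

For $u\ne0$, put $H[x,u]:=\{y:u\cdot(y-x)\ge0\}$. All population distributions below satisfy the following condition of Massé (2004):

**(S)** Every hyperplane has probability zero.

Under (S), the functions $(x,u)\mapsto FH[x,u]$ and $D_F$ are continuous (Massé 2004, Proposition 4.5), and $D_F\le1/2$. The set $V_F(x)$ of unit vectors $v$ with $FH[x,v]=D_F(x)$ is thus compact and non-empty. When it has one element $v(x)$, we write $H[x]:=H[x,v(x)]$.

Let $\nu_n:=n^{1/2}(\hat F_n-F)$, and let $\nu_F$ be the $F$-Brownian bridge indexed by half-spaces. Define
$$J_F(x):=\min_{v\in V_F(x)}\nu_FH[x,v],\qquad K_F(x,y):=\operatorname{cov}(J_F(x),J_F(y)).$$
The next statement is due to Massé (2004) under an additional assumption on the sets $V_F(x)$. A standard argument shows that (S) is enough.

**Proposition 2.1.** *Under* (S), *the finite-dimensional distributions of $L_n$ converge to those of $J_F$.*

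*Proof.* Half-spaces form a Donsker class, so by almost sure representation we may suppose that $\nu_n\to\nu_F$ uniformly. Under (S), $u\mapsto\nu_FH[x,u]$ is continuous. Now
$$L_n(x)=\inf_{|u|=1}\{n^{1/2}(FH[x,u]-D_F(x))+\nu_nH[x,u]\}.$$
The first term vanishes on $V_F(x)$, is non-negative, and tends to infinity uniformly outside any neighbourhood of $V_F(x)$. Hence $L_n(x)\to J_F(x)$ for every $x$. □

If the minimal half-spaces at $x$ and $y$ are unique, then
$$K_F(x,y)=F(H[x]\cap H[y])-D_F(x)D_F(y).\tag{1}$$

Our first hypothesis is one of *square integrability*:

**(SI)** $F$ has a density $f$ such that $\int f(y)^2(1+|y|^2)^{(d+1)/2}\,dy<\infty$.

Equivalently, $dF/d\mathcal C\in L^2(\mathcal C)$, where $\mathcal C$ is the standard $d$-variate Cauchy law. This holds for bounded densities with a moment of order $d+1$. It also holds if $f(y)\le C(1+|y|)^{-d-a}$ for some $a>1/2$.

Call an open ball *positive* if $f$ is essentially bounded away from zero on it, and let $O_F$ be the union of all positive balls. Our second hypothesis is:

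**(P)** $F(O_F)=1$.

Every lower semicontinuous density satisfies (P), and so does every density that is continuous almost everywhere.

**Theorem 2.2.** *Let $F$ satisfy* (SI) *and* (P), *and let $G$ satisfy* (S). *The following are equivalent:*

(i) *$F=G$;*

(ii) *$J_F$ and $J_G$ have the same finite-dimensional distributions;*

(iii) *$D_F=D_G$ and $K_F=K_G$.*

The distribution $G$ need not have a density. The theorem is a consequence of a local result, which does not require (P).

**Theorem 2.3.** *Let $F$ satisfy* (SI), *let $O$ be a positive ball for $F$, and let $G$ satisfy* (S). *If $D_F=D_G$ on $O$ and $K_F=K_G$ on $O\times O$, then the absolutely continuous part of $G$ coincides with $F$ on $O$.*

The exponent in (SI) is sharp in every dimension.

**Theorem 2.4.** *For every $d\ge2$ there are distinct distributions $F$ and $G$ with the following properties. Both have bounded densities and satisfy* (P). *Both $dF/d\mathcal C$ and $dG/d\mathcal C$ belong to $L^q(\mathcal C)$ for every $q<2$. Their depths are equal, and $J_F$ and $J_G$ have the same finite-dimensional distributions.*

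**Remark 2.1.** The covariance cannot be omitted from (iii), even if both distributions satisfy (SI) and (P); see Example 4.1. We do not know whether (P) can be removed from Theorem 2.2.

## 3. Cube root asymptotics at almost every point

Half-spaces form a $d$-dimensional manifold, so Lebesgue null sets of half-spaces are well defined. For $d\ge3$, the following is the main step towards Theorem 2.3.

**Theorem 3.1.** *Let $d\ge3$, let $F$ satisfy* (SI), *and let $\mathcal N$ be a null set of half-spaces. Then Lebesgue almost every $x\in O_F$ has a unique minimal half-space, and it does not belong to $\mathcal N$. In particular, if* (P) *also holds and $X$ has distribution $F$, then $H[X]$ has an absolutely continuous law.*

Thus any property of almost every half-space holds for the minimal half-space at almost every point of $O_F$. This yields a second-order limit theorem with no smoothness assumption. We write $\rightsquigarrow$ for weak convergence and fix any Borel version of $f$.

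**Theorem 3.2.** *Let $d\ge3$ and let $F$ satisfy* (SI). *For Lebesgue almost every $x\in O_F$, the following hold with $v=v(x)$.*

(i) *There is a positive definite quadratic form $A_x$ on $v^\perp$ such that*
$$FH[x,v+w]=D_F(x)+A_x(w)+o(|w|^2),\qquad w\in v^\perp,\quad w\to0.$$

(ii) *There is a continuous centred Gaussian process $B_x$ on $v^\perp$ with $B_x(0)=0$ and*
$$\operatorname{var}(B_x(w)-B_x(\tilde w))=\int_{\partial H[x]}|(w-\tilde w)\cdot(y-x)|f(y)\,dy.\tag{2}$$
*If $v_n$ is a unit vector minimizing $\hat F_nH[x,\cdot]$, then*
$$\Big(n^{1/3}(v_n-v),\ n^{1/6}\big(L_n(x)-\nu_nH[x]\big)\Big)\rightsquigarrow\big(\arg\min(A_x+B_x),\ \min(A_x+B_x)\big).$$
*Almost surely, the minimizer on the right is unique and the minimum is strictly negative.*

At these points, the error in the linear approximation of the depth process therefore has exact order $n^{-1/6}$. Neither theorem of this section is claimed for $d=2$.

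## 4. Basic properties of minimal half-spaces and examples

We first show that, on a positive ball, the depth determines the minimal half-spaces almost everywhere.

**Proposition 4.1.** *Let $F$ have a density and let $O$ be a positive ball. There is a Borel set $O_0\subset O$ of full Lebesgue measure such that $V_F(x)$ is a singleton for $x\in O_0$. Moreover, if $G$ satisfies* (S) *and $D_G=D_F$ on $O$, then $V_G(x)=V_F(x)$ for $x\in O_0$.*

*Proof.* For $x\in O$, let $V^*(x)$ be the set of unit vectors $v$ such that $D_F\le D_F(x)$ on $H[x,v]\cap O$. It contains $V_F(x)$ and $V_G(x)$, so it suffices to show that it is almost everywhere a singleton.

For $e\in\mathbb Q^d$, let $E_e$ be the set of $x\in O$ for which some $v\in V_F(x)$ and $v^*\in V^*(x)$ satisfy $v\cdot e>0>v^*\cdot e$. These sets cover the points where $V^*$ is not a singleton. They are $\sigma$-compact, because $V_F$ and $V^*$ have relatively closed graphs.

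Suppose that $x$ and $y=x+se$ both lie in $E_e$, with $s>0$. Using the vector $v$ at $x$ and the positivity of $O$, we get $D_F(y)\le FH[y,v]<FH[x,v]=D_F(x)$. Using the vector $v^*$ at $y$, we get $x\in H[y,v^*]$, hence $D_F(x)\le D_F(y)$. This is a contradiction. Each line parallel to $e$ therefore meets $E_e$ at most once, and $E_e$ is null by Fubini's theorem. □

Put $\hat y:=(1,y)$, and identify $\mathbb R^d$ with the open hemisphere $\{\omega_0>0\}$ of $S^d$ through $\omega=\hat y/|\hat y|$. This carries $\mathcal C$ to the uniform law on the hemisphere. For $\theta\in\mathbb R^{d+1}\setminus\{0\}$, put $H_\theta:=\{y:\theta\cdot\hat y\ge0\}$.

The hemispherical transform of a function $h$ on $S^d$ is
$$Th(\theta):=\int_{\theta\cdot\omega\ge0}h(\omega)\,d\omega .$$
It annihilates spherical harmonics of positive even degree, and multiplies those of odd degree $j$ by
$$(-1)^{(j-1)/2}\,\pi^{(d-1)/2}\,\frac{\Gamma(j/2)}{\Gamma((j+d+1)/2)}$$
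(see Rubin 1999). These multipliers are non-zero and of exact order $j^{-(d+1)/2}$. In particular, $T$ is a bijection of the odd $C^\infty$ functions. We denote Sobolev spaces by $W^{s,q}$.

**Proposition 4.2.** *Under* (SI), *the function $\theta\mapsto FH_\theta$ belongs to $W^{(d+1)/2,2}(S^d)$.*

*Proof.* It is the transform of the spherical density of $F$, which belongs to $L^2(S^d)$ by (SI). □

**Example 4.1 (the depth alone is not enough).** Let $F$ be the mixture of the uniform law on a simplex, with weight $0.99$, and of $\mathcal C$. Consider the $d+1$ half-spaces that contain one vertex and are bounded by the hyperplane through the centroid parallel to the opposite facet. They cover $\mathbb R^d$, and each has uniform probability $(d/(d+1))^d\le4/9$. Hence $D_F\le0.45$.

Choose $\theta_*\in S^d$ with $FH_{\theta_*}=1/2$. Let $\psi\ne0$ be a smooth odd function on $S^d$, supported so close to $\pm\theta_*$ that $0.48<FH_\theta<0.52$ on its support. Write $\psi=Th$ with $h$ smooth and odd, and let $\mu$ have spherical density $2h1_{\{\omega_0>0\}}$. This density is the sum of $h$ and an even function with integral $2\psi(1,0,\dots,0)=0$. Thus $\mu(\mathbb R^d)=0$ and $\mu H_\theta=\psi(\theta)$.

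For small $\epsilon>0$, $G:=F+\epsilon\mu$ is a probability distribution, and both $F$ and $G$ satisfy (SI) and (P). Every half-space whose probability has changed has probability above $0.45$ under both. Hence $D_G=D_F$, although $G\ne F$.

**Example 4.2 (proof of Theorem 2.4).** Write $y=(y',y_d)$. Let $F$ be the law of $(Y,R)$, where $Y$ is standard Cauchy on $\mathbb R^{d-1}$ and $R$ is independent of $Y$, with law
$$0.6(1-\eta)\,\mathcal U(-1-\eta,-1)+\eta\,\mathcal U(-1,1)+0.4(1-\eta)\,\mathcal U(1,1+\eta).$$
Here $\mathcal U$ denotes a uniform law. The density of $F$ is bounded and satisfies (P). On its support it has order $|y'|^{-d}$ at infinity. Hence $dF/d\mathcal C\in L^q(\mathcal C)$ exactly when $\int_{|y'|>1}|y'|^{q-d-1}dy'<\infty$, that is, when $q<2$.

Let $B$ be the closed ball of radius $\rho$ about $0$. We claim that, for $\eta$ and $\rho$ small enough,
$$FH[x,v]\ge D_F(x)+\phi/40\quad\text{whenever }\partial H[x,v]\text{ meets }B,\tag{3}$$
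where $\phi\in[0,\pi]$ is the angle between $v$ and the last coordinate vector. Below, $Z$ is a standard Cauchy variable independent of $R$, so that $p\cdot Y$ has the law of $|p|Z$.

First, $D_F\le0.4+\eta$ for small $\eta$. If $x_d\ge-1$, use the half-space $\{y_d\ge-1\}$. Otherwise $x$ lies in $\{y_d\le-1+e\cdot y'\}$ for some unit vector $e$. As $\eta\to0$, the probability of this half-space tends to $0.3+0.4P(Z\ge2)<0.4$.

Next, as $\eta,\rho\to0$, uniformly over the half-spaces in (3),
$$FH[x,v]=0.4(1-\phi/\pi)+0.6\,\phi/\pi+o(1)=0.4+0.2\,\phi/\pi+o(1).$$
This proves (3) for $\phi\ge\arctan0.1$.

For smaller $\phi$, the half-space is $\{y_d\ge t+p\cdot y'\}$ with $s:=|p|=\tan\phi\le0.1$. We may assume that $|t|$ and $\eta$ are at most $0.01$. Then
$$FH[x,v]-P(R\ge t)=\frac1\pi\,\mathrm E\arctan\frac{s}{t-R}\ge\frac s{20}.$$
Indeed, the lower interval contributes at least $0.58s$ to the expectation, and the upper interval at least $-0.405s$. The middle interval contributes at least $-0.001s$, once its part symmetric about $t$ has been cancelled.

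If $|x'|\ge1$, a vertical half-space gives $D_F(x)\le1/4\le P(R\ge t)$. If $|x'|<1$, then $x_d\ge t-s$, and a horizontal half-space gives $D_F(x)\le P(R\ge t)+\eta s/2$. Since $s\ge\phi$, (3) follows.

Now let $h\ne0$ be continuous, supported in $B$ and odd in $y_1$. It integrates to zero over every horizontal half-space. Within $B$, each half-space in (3) differs from a horizontal one by a set of volume $O(\phi)$. For small $\epsilon>0$, $f+\epsilon h$ is therefore the density of a distribution $G$ satisfying (P), and $|(G-F)H[x,v]|\le\phi/80$ for these half-spaces. All other half-spaces keep their probabilities.

By (3), $F$ and $G$ have the same depth and the same minimal half-spaces at every point. Each minimal half-space contains $B$, misses $B$, or has the form $\{y_d\ge t\}$. Hence $F$ and $G$ agree on the intersection of any two of them. The two Brownian bridges thus have the same law on the family of minimal half-spaces, so $J_F$ and $J_G$ have the same law. This proves Theorem 2.4. □

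In this example all minimal half-spaces at points of $B$ are horizontal. The exponent 2 is therefore sharp in Theorem 3.1 too.

## 5. Proofs

### 5.1. Affine approximation and sections of measures

Let $F$ satisfy (SI). Fix a positive ball $O$ and a strictly smaller concentric ball $O'$, and put $k:=d-1$. Countably many such balls $O'$ cover $O_F$.

For $\xi=(p,t)\in\mathbb R^k\times\mathbb R$, write
$$H(\xi):=\{y:y_d\ge t+p\cdot y'\}.$$
After a permutation and reflection of coordinates, every half-space has this form with $\max_i|p_i|\le1$. These finitely many operations preserve (SI), so it is enough to treat one such family. Let $\Xi$ be the bounded set of those $\xi$ in the family for which $\partial H(\xi)$ meets $O'$.

Let $\Psi(\xi)$ be $FH(\xi)$ multiplied by a smooth compactly supported function equal to 1 within distance 1 of $\Xi$. Then $\Psi$ is continuous, and $\Psi\in W^{(d+1)/2,2}(\mathbb R^d)$ by Proposition 4.2. Since $O$ is positive, there is $c>0$ such that
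$$\Psi(p,t)-\Psi(p,t+r)\ge cr,\qquad(p,t)\in\Xi,\quad0<r\le1.\tag{4}$$

With $B(\xi,r)$ denoting a closed ball, define
$$\beta(\xi,r):=r^{-1}\min_{\ell\text{ affine}}\ \sup_{B(\xi,r)}|\Psi-\ell|.$$
For a set $\Sigma$ of parameters, let $X(\Sigma)$ be the set of $x\in O'$ having a minimal half-space $H(\xi)$ with $\xi\in\Sigma$. We write $|\cdot|$ for outer Lebesgue measure. Constants $C$ may change from line to line.

**Lemma 5.1.** *For $\xi\in\Xi$ and $0<r\le1$, the set $\{x':x\in X(B(\xi,r/2))\}$ has diameter at most $C\beta(\xi,r)$, and*
$$|X(B(\xi,r/2))|\le Cr\min\{1,\beta(\xi,r)^k\}.\tag{5}$$
*The constant does not depend on $\xi$ or $r$.*

*Proof.* Write $\beta=\beta(\xi,r)$. Since $O'$ is bounded, the first assertion is trivial if $\beta>c/4$. Otherwise, let $\ell(p,t)=\ell_0+a\cdot p-bt$ attain the minimum. By (4), $b\ge c-2\beta\ge c/2$.

Suppose that $H(p,t)$ is minimal at $x\in O'$, with $(p,t)\in B(\xi,r/2)$. The half-spaces $H(p+w,t-w\cdot x')$ also have $x$ on their boundary. Their parameters lie in $B(\xi,r)$ when $|w|\le\kappa r$, where $\kappa>0$ depends only on $O'$. Minimality gives
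$$(a+bx')\cdot w\ge-2\beta r,\qquad|w|\le\kappa r.$$
Hence $|x'+a/b|\le4\beta/(\kappa c)$, which proves the first assertion.

If $\xi=(p_0,t_0)$, every $x\in X(B(\xi,r/2))$ also satisfies $|x_d-t_0-p_0\cdot x'|\le Cr$. This gives (5). □

The next lemma shows that the right-hand side of (5) is controlled by an absolutely continuous measure. The splitting of the potential in its proof follows Hedberg (1972). The Sobolev, fractional integration and maximal inequalities used are the classical ones (Stein 1970).

**Lemma 5.2.** *Let $d\ge3$. There are a non-negative $\Phi\in L^1(\mathbb R^d)$ and a set $\mathcal Z$ of one-dimensional Hausdorff measure zero with the following property. For each $\xi\notin\mathcal Z$ there is $C_\xi<\infty$ such that*
$$r\beta(\xi,r)^k\le C_\xi\int_{B(\xi,2r)}\Phi,\qquad0<r\le1.$$

*Proof.* Put $B=B(\xi,r)$ and $q=2d/3$. Since $q>d/2$, the Sobolev–Poincaré inequality and scaling give
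$$\beta(\xi,r)\le Cr^{-1/2}\|\nabla^2\Psi\|_{L^q(B)}.\tag{6}$$
If $d=3$, then $k=q=2$, and we take $\Phi=|\nabla^2\Psi|^2$ and $\mathcal Z=\emptyset$.

Let $d\ge4$, and put $a=(d-3)/2=k/2-1$. The second derivatives of $\Psi$ belong to $W^{a,2}$, and $0<a<d/2$. They are therefore Riesz potentials of $L^2$ functions. So, for some non-negative $\gamma\in L^2$, almost everywhere,
$$|\nabla^2\Psi|\le I\gamma,\qquad I\gamma(\zeta):=\int|\zeta-\zeta'|^{a-d}\gamma(\zeta')\,d\zeta'.$$

Let $\mathcal Z$ be the set of $\xi$ at which
$$M_\xi:=\sup_{\rho>0}\rho^{-1}\int_{B(\xi,\rho)}\gamma^2$$
is infinite. For every $M$, Vitali's covering lemma covers $\mathcal Z$ by balls whose radii sum to at most $5\|\gamma\|_2^2/M$. Thus $\mathcal Z$ has one-dimensional measure zero.

Fix $\xi\notin\mathcal Z$, and let constants depend on $M_\xi$. Since $1/q=1/2-a/d$, fractional integration gives
$$\|I(\gamma1_{2B})\|_q\le C\|\gamma\|_{L^2(2B)}.$$
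Let $\gamma^*$ be the Hardy–Littlewood maximal function of $\gamma$, and put $m:=\inf_B\gamma^*$. For $\rho\ge r$, the average of $\gamma$ over $B(\xi,\rho)$ is at most $Cm$. By the Cauchy–Schwarz inequality, it is also at most $C\rho^{-k/2}$. Consequently, on $B$,
$$I(\gamma1_{(2B)^c})\le C\sum_{\rho=2^jr,\ j\ge1}\rho^{k/2-1}\min\{m,\rho^{-k/2}\}\le Cm^{2/k},$$
as one sees by splitting the sum at $\rho=m^{-2/k}$. Substitution in (6) gives
$$\beta(\xi,r)\le Cr^{-1/2}\|\gamma\|_{L^2(2B)}+Crm^{2/k}.$$
The first term is bounded, because $M_\xi<\infty$. Its $k$th power is therefore at most a constant times its square. Hence
$$r\beta(\xi,r)^k\le C\int_{2B}\gamma^2+Cr^dm^2\le C\int_{2B}(\gamma^*)^2.$$
By the maximal theorem, $\Phi:=(\gamma^*)^2$ is integrable. □

In the plane we use the following strict convexity property instead.

**Lemma 5.3.** *Let $d=2$. For almost every $x\in O$, no minimal half-plane at $x$ is minimal at another point of $O$.*

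*Proof.* It suffices to consider pairs of points in $O'$ and parameters in $\Xi$. Put
$$e(\zeta,\zeta'):=|\nabla\Psi(\zeta)-\nabla\Psi(\zeta')|^2/|\zeta-\zeta'|^3.$$
This function is integrable on $\mathbb R^2\times\mathbb R^2$, because $\nabla\Psi\in W^{1/2,2}$. On a disc, $W^{1/2,2}$ embeds in $L^4$ (Di Nezza *et al.* 2012, Theorem 6.7), and $W^{1,4}$ embeds in $L^\infty$. Subtracting an affine function and scaling, we obtain
$$r\beta(\xi,r)^2\le C\iint_{B(\xi,r)^2}e.$$

Let $\Xi_\delta$ be the set of $\xi\in\Xi$ that are minimal at two points of $O'$ whose first coordinates differ by at least $\delta$. By Lemma 5.1, $\beta(\xi,r)\ge\delta/C$ on $\Xi_\delta$ for all $r\le1$. If a maximal $r/2$-separated subset of $\Xi_\delta$ has $N_r$ points, bounded overlap gives
$$N_r\,r\,\delta^2\le C\iint_{|\zeta-\zeta'|\le2r}e\longrightarrow0\qquad(r\to0).$$
By (5), $|X(\Xi_\delta)|\le CN_rr$, so $X(\Xi_\delta)$ is null. Now take the union over $\delta=1,1/2,1/3,\dots$. □

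The last lemma concerns sections of an arbitrary measure. It is needed in this generality because $G$ may be singular.

**Lemma 5.4.** *Let $\mu$ be a finite measure on $\mathbb R^d$, viewed on $S^d$. For almost every $\theta=(\theta_0,\theta')\in\mathbb R^{d+1}$ there is a finite measure $\mu_\theta$ on $S^d$ such that, as $\epsilon\downarrow0$, $\mu\{|\theta\cdot\omega|\le\epsilon\}=O(\epsilon)$ and*
$$\epsilon^{-1}\mu(H_{\theta+\epsilon w}\setminus H_{\theta+\epsilon\tilde w})\to\int((w-\tilde w)\cdot\omega)_+\,\mu_\theta(d\omega),\tag{7}$$
*uniformly for bounded $w,\tilde w$. These measures are additive in $\mu$ for almost every $\theta$, and:*

(a) *if $A\subset S^d$ is Borel and $\mu(A)=0$, then $\mu_\theta(A)=0$ for almost every $\theta$;*

(b) *if $\mu$ has a density $h$ on $\mathbb R^d$, then for almost every $\theta$, $\mu_\theta$ is the measure $|\theta'|^{-1}|\hat y|h(y)\,dy$ on $\partial H_\theta$.*

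*Proof.* We show that the image of $\mu/\epsilon$ under $\omega\mapsto(\omega,\theta\cdot\omega/\epsilon)$ converges vaguely on $S^d\times\mathbb R$ to a product $\mu_\theta\otimes ds$.

Splitting $\mu$ into finitely many parts, we may assume that one coordinate $\omega_i$ is bounded away from zero on its support. Fix the coordinates of $\theta$ other than $\theta_i$, and write $\theta\cdot\omega=\omega_i(\theta_i-\tau(\omega))$, where $\tau$ does not depend on $\theta_i$.

Let $\varphi$ range over a countable dense subset of $C(S^d)$ containing 1. For almost every $\theta_i$, the distribution functions of the images of all the measures $\varphi\mu$ under $\tau$ are differentiable at $\theta_i$. For such $\theta_i$ and all $a<b$,
$$\epsilon^{-1}\int\varphi\,1\{a\le(\theta_i-\tau)/\epsilon<b\}\,d\mu\to(b-a)\Lambda(\varphi).$$
The case $\varphi=1$ allows this convergence to be extended to all continuous $\varphi$. The functional $\Lambda$ is positive, hence a finite measure. Vague convergence follows, with $\mu_\theta=|\omega_i|^{-1}\Lambda$. The set of $\theta$ at which it holds is Borel, so it has full measure by Fubini's theorem.

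The bound $O(\epsilon)$ and additivity are now immediate. The set in (7) corresponds to $\{-w\cdot\omega\le s<-\tilde w\cdot\omega\}$, which is bounded and has a null boundary for the limit measure. Enlarging and shrinking it slightly in $s$ proves (7), also along convergent sequences of $w$ and $\tilde w$. This gives uniformity.

Finally, let $B$ be a ball in $\mathbb R^{d+1}$. The set $\{\theta\in B:|\theta\cdot\omega|\le\epsilon\}$ has volume at most $C_B\epsilon$. Fatou's lemma therefore gives
$$\int_B\mu_\theta(\varphi)\,d\theta\le C_B\,\mu(\varphi)$$
for non-negative continuous $\varphi$, and hence for non-negative Borel $\varphi$. This proves (a). Assertion (b) is clear for continuous compactly supported $h$. The same inequality and Fubini's theorem extend it to $h\in L^1$. □

### 5.2. Proofs for Sections 2 and 3

**Proof of Theorem 3.1.** Uniqueness follows from Proposition 4.1. It remains to show that $|X(\mathcal N)|=0$ for every null set $\mathcal N\subset\Xi$.

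The bound $Cr$ in (5) gives $|X(\mathcal Z\cap\Xi)|=0$. It is therefore enough to consider
$$\mathcal N_M:=\{\xi\in\mathcal N\setminus\mathcal Z:C_\xi\le M\}.$$
Let $E\supset\mathcal N$ be open. For $r\le1$, let $\mathcal N_{M,r}$ consist of the points of $\mathcal N_M$ at distance greater than $2r$ from $E^c$. Choose a maximal $r/2$-separated subset $\{\xi_i\}$ of $\mathcal N_{M,r}$. The balls $B(\xi_i,r/2)$ cover $\mathcal N_{M,r}$, while the balls $B(\xi_i,2r)$ lie in $E$ and have bounded overlap. By Lemmas 5.1 and 5.2,
$$|X(\mathcal N_{M,r})|\le C\sum_ir\beta(\xi_i,r)^k\le CM\int_E\Phi.$$
Outer Lebesgue measure is continuous along increasing unions. Letting $r\downarrow0$, we get the same bound for $|X(\mathcal N_M)|$. Since $\mathcal N$ is null, $\int_E\Phi$ can be made arbitrarily small. □

**Proof of Theorem 2.3.** By Proposition 4.1 and (1),
$$F(H[x]\cap H[y])=G(H[x]\cap H[y]),\qquad x,y\in O_0.\tag{8}$$

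*The case $d\ge3$.* Let $\mathcal M$ be the closure, in $\mathbb R^{d+1}\setminus\{0\}$, of the cone of those $\theta$ for which $H_\theta=H[x]$ with $x\in O_0$. By (S) and (8), $F$ and $G$ agree on $H_\theta\setminus H_{\tilde\theta}$ for all $\theta,\tilde\theta\in\mathcal M$.

Almost every $\theta\in\mathcal M$ is a density point of $\mathcal M$ at which Lemma 5.4 applies to both $F$ and $G$. For such $\theta$ and any $w$, there are $w_\epsilon\to w$ with $\theta+\epsilon w_\epsilon\in\mathcal M$. Apply (7) with $\tilde w=0$, and add the identities obtained for $w$ and $-w$. This gives
$$\int|w\cdot\omega|\,F_\theta(d\omega)=\int|w\cdot\omega|\,G_\theta(d\omega),\qquad w\in\mathbb R^{d+1}.$$
These integrals determine the even part of a finite measure on the sphere (Schneider 2014, Section 3.5). By Lemma 5.4(a), both measures are carried by $\{\omega_0>0\}$ for almost every $\theta$. Thus $F_\theta=G_\theta$ for almost every $\theta\in\mathcal M$.

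Let $g$ be the density of the absolutely continuous part of $G$, and let $N$ be a null Borel set carrying its singular part. For almost every $\theta$, the section of the singular part is carried by $N$, and $N\cap\partial H_\theta$ has $k$-dimensional measure zero. Lemma 5.4(b) now shows that
$$f=g\ \text{ almost everywhere on }\partial H_\theta,\quad\text{for almost every }\theta\in\mathcal M.\tag{9}$$

Suppose that $A:=\{x\in O:f(x)\ne g(x)\}$ has positive measure. The points of $\mathcal M$ that are not density points form a null set. By Theorem 3.1, we can therefore choose a density point $x\in O_0$ of $A$ such that $H[x]$ is a density point of $\mathcal M$.

Choose coordinates in which $H[x]=H(p_0,t_0)$, and view $\mathcal M$ in the parameters $(p,t)$. The maps
$$(y',p,t)\mapsto(y',t+p\cdot y'),\qquad(y',p,t)\mapsto(p,t)$$
are submersions. Hence $(x',p_0,t_0)$ is a density point of the inverse image of $A$ under the first, and of the inverse image of $\mathcal M$ under the second. These inverse images meet in a set of positive measure. By Fubini's theorem, $\partial H(p,t)\cap A$ has positive $k$-dimensional measure for a non-null set of $(p,t)\in\mathcal M$. This contradicts (9).

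*The case $d=2$.* Let $Q$ be a countable dense subset of $O_0$, and define the Borel map
$$\chi(y):=(1_{H[a]}(y))_{a\in Q}\in\{0,1\}^Q.$$
We first show that $F$ and $G$ have the same image under $\chi$. Three lines cut the plane into at most seven regions. For any three half-planes, one of the eight membership patterns is therefore absent off their boundaries. Off those boundaries, the product of the three indicators is thus a linear combination of products of at most two of them. This is the planar case of the relations of Varchenko and Gel'fand (1987). By induction, (S) and (8), $F$ and $G$ agree on all finite intersections of the $H[a]$, as required.

Let $O_1\subset O_0$ be a Borel set of full measure on which the conclusion of Lemma 5.3 holds. We claim that $\chi(z)\ne\chi(x)$ whenever $x\in O_1$ and $z\in\mathbb R^2\setminus\{x\}$. Put $e=z-x$.

Suppose first that $v(x)\cdot e\ne0$. Choose $a_j=x+s_j(e+o(1))\in Q$ with $s_j\downarrow0$. Uniqueness at $x$ gives $v(a_j)\to v(x)$. For large $j$, the numbers $v(a_j)\cdot(x-a_j)$ and $v(a_j)\cdot(z-a_j)$ have opposite signs. So $H[a_j]$ separates $x$ from $z$.

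Suppose next that $v(x)\cdot e=0$. Take $y\in O$ strictly between $x$ and $z$. It lies on $\partial H[x]$, so $D_F(y)<D_F(x)$ by Lemma 5.3. Choose $a_j\to y$ in $Q$ such that $H[a_j]$ converges to a half-plane $H$, necessarily minimal at $y$. Since $FH<D_F(x)$, we have $x\notin H$. Hence $z$ is interior to $H$, and $H[a_j]$ again separates the two points for large $j$. This proves the claim.

For a Borel set $A\subset O_1$, the map $\chi$ is injective on $A$, so $\chi(A)$ is Borel by the Lusin–Souslin theorem. The claim gives $A=\chi^{-1}(\chi(A))$, whence $G(A)=F(A)$. Since $O\setminus O_1$ is null, the proof is complete. □

**Proof of Theorem 2.2.** Clearly (i) implies (ii), and (ii) implies $K_F=K_G$.

If $D_F(x)=0$, then $J_F(x)=0$ almost surely. Otherwise, $J_F(x)$ is the minimum of a bounded centred Gaussian process with constant variance $\sigma^2=D_F(x)(1-D_F(x))$. Borell's inequality, together with the lower bound from a single index, gives
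$$\lim_{t\to\infty}t^{-2}\log P(J_F(x)<-t)=-1/(2\sigma^2).$$
Since depths are at most $1/2$, the law of $J_F(x)$ determines $D_F(x)$. The same holds for $G$, so (ii) implies (iii).

Under (iii), Theorem 2.3 shows that the absolutely continuous part of $G$ agrees with $F$ on $O_F$. By (P), this accounts for all the mass of both distributions. Hence $G=F$. □

**Proof of Theorem 3.2.** (i) By Sobolev embedding, $\Psi\in W^{2,q}(\mathbb R^d)$ with $q=2d/3>d/2$. We use two results of Calderón and Zygmund (1961) about such a function. It has a second-order Taylor expansion at almost every point, and it agrees with a $C^2$ function $\Psi_j$ outside a set of measure at most $1/j$.

Almost every $\xi$ is therefore a density point of some set $\{\Psi=\Psi_j\}$ at which $\Psi$ has such an expansion. There the two Taylor polynomials coincide. By Theorem 3.1, this holds at the parameter $\xi=(p,t)$ of $H[x]$ for almost every $x\in X(\Xi)$.

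By (4), $\partial_t\Psi_j(\xi)<0$. On the open set $\{\partial_t\Psi_j<0\}$, define the $C^1$ map
$$b_j:=(b_j',\,t+p\cdot b_j'),\qquad b_j':=\nabla_p\Psi_j/\partial_t\Psi_j.$$
The function $w\mapsto\Psi(p+w,t-w\cdot x')$ has a local minimum at $0$. Its gradient vanishes there, which says that $x=b_j(\xi)$. Its Hessian $S$ is positive semidefinite.

The derivative of $b_j'$ at $\xi$ in the direction $(w,-w\cdot x')$ is $Sw/\partial_t\Psi_j(\xi)$. If $Sw=0$ for some $w\ne0$, this derivative vanishes, and so does that of $t+p\cdot b_j'$. Then $x$ is a critical value of $b_j$. The critical values of a $C^1$ map between spaces of equal dimension form a null set. Thus $S$ is positive definite for almost every $x$, and a smooth change of parameter gives (i).

(ii) By Theorem 3.1, for almost every $x\in O_F$, the limits in Lemma 5.4 and its part (b) apply to $F$ at $\theta=(-v\cdot x,v)$. Consequently,
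$$\epsilon^{-1}F(H[x,v+\epsilon w]\,\Delta\,H[x,v+\epsilon\tilde w])\tag{10}$$
converges locally uniformly to the right-hand side of (2). This limit is finite. It is positive for $w\ne\tilde w$, because $x\in O_F$.

Put $m_w:=1_{H[x,v+w]}-1_{H[x,v]}$. The classes $\{m_w:|w|\le\delta\}$ are Vapnik–Chervonenkis classes of bounded index. An envelope is the indicator of $\{y:|v\cdot(y-x)|\le\delta|y-x|\}$, a set of probability $O(\delta)$ by Lemma 5.4. The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) gives
$$\mathrm E\sup_{|w|\le\delta}|\nu_nm_w|\le C\delta^{1/2}.$$

Uniqueness of $v$ and the uniform law of large numbers imply that $v_n\to v$. With probability tending to one, $v_n$ is thus a positive multiple of $v+w_n$ for some $w_n\in v^\perp$. The last bound, part (i) and the rate theorem (*ibid.*, Theorem 3.2.5) give $w_n=O_P(n^{-1/3})$.

Now consider the functions $n^{1/6}m_{n^{-1/3}w}$, for $w$ in a fixed ball. Their envelopes have bounded second moments and are at most $n^{1/6}$, so the Lindeberg condition holds. The locally uniform convergence of (10) gives convergence of covariances and asymptotic equicontinuity in $L^2(F)$. The central limit theorem for classes changing with $n$ (*ibid.*, Theorem 2.11.22) and part (i) yield
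$$n^{2/3}\hat F_nm_{n^{-1/3}w}\rightsquigarrow A_x(w)+B_x(w),$$
uniformly on compact sets, with $B_x$ continuous.

The covariance of $B_x$ is homogeneous of degree one, and its increments are non-degenerate. Hence $A_x+B_x$ almost surely tends to infinity at infinity and has a unique minimizer (Kim and Pollard 1990, Lemmas 2.5 and 2.6). Since $n^{1/3}w_n$ is tight, the minimizers and the minimum values converge jointly. It remains to note that $v_n-v=w_n+O(|w_n|^2)$ and
$$n^{2/3}\hat F_nm_{w_n}=n^{1/6}(L_n(x)-\nu_nH[x]).$$

Finally, along any ray $B_x$ is a non-zero multiple of Brownian motion. It therefore falls below $-A_x$ arbitrarily close to $0$, and the minimum is strictly negative almost surely. □
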